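\documentclass[reprint,amsmath,amssymb,aps,nofootinbib]{revtex4-2}

\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{physics}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\bb}{\mathsf{b}}

\begin{document}

\title{The Price of Dimension-Free Fidelity Estimation with Two-Copy Clifford Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bell--coherence fidelity estimation (BCFE) resolves a small infidelity $\epsilon$ with $O(1/\epsilon)$ copies, using Clifford circuits on two copies at a time.
Its guarantee grows linearly with the Hilbert space dimension, so for large targets it is no better than the $O(1/\epsilon^2)$ of classical shadows.
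Here, we ask what two-copy Clifford circuits can guarantee uniformly over all pure targets.
We prove that the answer is $\epsilon^{-1}\exp[\Theta(\sqrt{\log(1/\epsilon)})]$ copies.
The protocol carries a single qubit from one copy to the next, and the lower bound holds for any fixed number of jointly measured copies.
Our main tool is a theorem on mid-circuit feed-forward: a random Clifford measurement post-selected on any event of probability $\eta$ can be performed with success rate $\exp[-O(\sqrt{\log(1/\eta)})]$.
This statement is false for qudits of odd prime dimension.
For Haar-random targets on at least $\sqrt{2\log_2(1/\epsilon)}+14$ qubits, feed-forward also makes the Bell measurement dispensable.
Their single-copy sample complexity is $\Theta(2^{\sqrt{2\log_2(1/\epsilon)}}/\epsilon)$.
\end{abstract}

\maketitle

\section{Introduction}

The resource states of a fault-tolerant computer have to be benchmarked with operations that the computer can already trust.
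In a stabilizer-code architecture, these are Clifford gates and Pauli measurements.
The quantity of interest is the infidelity $\epsilon$ to a known pure target, and it is needed to a relative error $r$.
A projection onto the target would use $\Theta(1/\epsilon)$ copies at fixed $r$.
Among Clifford methods, classical shadows use $O(1/\epsilon^2)$ copies for every target \cite{HKP}.
Common randomized measurements lower the number of distinct circuits to $O(1/\epsilon)$, but leave the number of copies quadratic \cite{YCLZ}.

Lee \textit{et al.}\ \cite{Lee} showed that single-copy Clifford measurements need $\Omega(1/\epsilon^2)$ copies for any fixed target that is orthogonal to no stabilizer state.
They also showed that a Bell measurement on two copies restores $O(1/\epsilon)$ for magic states with enough Clifford symmetry.
Takahashi and Fujii \cite{TF} removed the symmetry assumption with their Bell--coherence fidelity estimation (BCFE); see also Ref.\,\cite{Daguerre}.
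In dimension $D$, BCFE uses $O(1/(r^2\epsilon)+D/(r\epsilon))$ copies at fixed confidence.
This is optimal in $\epsilon$ at fixed $D$, and Ref.\,\cite{TF} leaves the necessary dependence on $D$ open.

The advantage of this guarantee over classical shadows disappears once $D\geq1/\epsilon$, which happens at ten qubits for $\epsilon=10^{-3}$.
We therefore exchange the order of the quantifiers.
What is the best dependence on $\epsilon$ that two-copy Clifford circuits can guarantee for all targets of all sizes at once?
The bounds known to us leave the whole range between $1/\epsilon$ and $1/\epsilon^2$.

In this work, we show that the answer is neither $1/\epsilon$ nor any larger power.
At fixed relative error and confidence, it is
\begin{align} \label{eq:main}
    \frac{1}{\epsilon}\exp\Big[\Theta\Big(\sqrt{\log(1/\epsilon)}\Big)\Big].
\end{align}
The upper bound (Theorem \ref{thm:upper}) comes from a protocol that we call \textit{filtered BCFE}.
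It compresses each copy to one qubit before the Bell measurement.
The lower bound (Theorem \ref{thm:lower}) holds for every fixed number of jointly measured copies.
It also shows that the term $D/(r\epsilon)$ of BCFE cannot be lowered below $\sqrt D/(r\epsilon)$ at small $\epsilon$.

The square root in Eq.\,\eqref{eq:main} reflects a general property of qubit stabilizer measurements (Theorem \ref{thm:filter}).
Suppose that only a fraction $\eta$ of the outcomes of a random Clifford measurement is wanted.
Post-selection then costs a factor $1/\eta$.
We prove that feed-forward reduces this factor to $\exp[O(\sqrt{\log(1/\eta)})]$, whatever the set of wanted outcomes and the number of qubits.

The same mechanism changes the picture for single copies.
For a Haar-random $n$-qubit target, the quadratic law of Ref.\,\cite{Lee} sets in only at infidelities $2^{-n^2/2+O(n)}$.
Above this scale, we determine the single-copy sample complexity up to a constant factor, and it is $2^{\sqrt{2\log_2(1/\epsilon)}}/\epsilon$ (Theorems \ref{thm:generic-upper} and \ref{thm:generic-lower}).

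Several earlier ideas enter our arguments.
The division into a Bell part and a coherence part is that of Ref.\,\cite{TF}.
The usefulness of stabilizer states orthogonal to the target was recognized in Ref.\,\cite{Lee}.
Measuring most qubits and testing the conditional state of the rest is the strategy of Refs.\,\cite{HPS,GHO}, whose aim is locality of the measurements.
The cost in Eq.\,\eqref{eq:main} resembles that of Kuperberg's sieve \cite{Kuperberg}, which also matches qubits with known labels but stores many of them.
Exponential separations between adaptive and non-adaptive stabilizer measurements were obtained for specially constructed mixed states in Ref.\,\cite{LHL}.
Finally, Lemma \ref{lem:signs} is a quantitative form of Pauli contextuality in the spirit of Refs.\,\cite{KWB,Bankston}, although we do not use their results.

In Sec.\,\ref{sec:general}, we prove the feed-forward theorem, construct filtered BCFE, and establish the lower bound.
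Sec.\,\ref{sec:generic} treats generic targets with single copies, and Sec.\,\ref{sec:conclusion} discusses limitations and open problems.
Appendix \ref{app:facts} states the known results that we use.
Appendix \ref{app:moments} proves the moment bounds needed in Sec.\,\ref{sec:generic}.

\section{General theory of filtered Bell--coherence fidelity estimation} \label{sec:general}

Let $\ket{\psi}$ be a known $n$-qubit target, and put $D:=2^n$, $P:=\ket{\psi}\!\bra{\psi}$, and $Q:=I-P$.
We receive independent copies of an unknown state $\rho$ with infidelity $\epsilon_\rho:=\tr(Q\rho)$.
Throughout the paper,
\begin{align}
    0<\epsilon\leq\tfrac14,\quad 0<r\leq\tfrac18,\quad 0<\delta<\tfrac18,\quad L:=\log_2\frac1\epsilon .
\end{align}
The task is to output $\widehat\epsilon$ such that, for every $\rho$,
\begin{align} \label{eq:task}
    \Pr\big[|\widehat\epsilon-\epsilon_\rho|\leq r\epsilon_*\big]\geq1-\delta,
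    \qquad \epsilon_*:=\max\{\epsilon,\epsilon_\rho\}.
\end{align}
Thus the error is relative for all infidelities down to the resolution $\epsilon$.
Our lower bounds use only states with $\epsilon\leq\epsilon_\rho\leq3\epsilon/2$.

A \textit{$k$-copy protocol} runs in rounds.
Each round takes at most $k$ fresh copies and any number of stabilizer ancillas, and applies Clifford gates and Pauli measurements.
Every operation may depend on classical randomness and on all earlier outcomes, including those of the same round.
Only classical information passes between rounds, and classical computation is not restricted.
We write $N_k(\psi)$ for the least number of copies with which a $k$-copy protocol achieves Eq.\,\eqref{eq:task}.

We denote the set of pure $h$-qubit stabilizer states by $\St_h$ and the uniform distribution on it by $u$.
The norms $\|\cdot\|_2$ and $\|\cdot\|$ of a matrix are the Hilbert--Schmidt and operator norms.
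All implied constants in this section are universal.

\subsection{An overview of the filtered protocol}

This subsection is informal, and the proofs follow in the next two.

A random Clifford measurement can compress a copy to one qubit while preserving the infidelity on average, up to a known factor.
If its outcome is the stabilizer state $s$, the target is mapped to a known vector $z_s\in\mathbb C^2$.
One would like to run single-qubit BCFE on the compressed copies.
However, two copies produce different outcomes, so their ideal vectors differ.
The singlet then appears with constant probability even when $\rho=P$, and this background restores the cost $1/\epsilon^2$.

The background falls to $O(\epsilon)$ if both vectors lie in one cell of diameter $O(\sqrt\epsilon)$.
Such a cell contains a fraction $\eta=\operatorname{poly}(\epsilon)$ of the outcomes, so waiting for it would cancel the gain.

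Feed-forward allows us to aim at the cell.
When $h$ qubits remain unmeasured, about $2^{h^2/2}$ stabilizer states are still available.
We may choose any of them and measure its stabilizers, which finds it with probability about $2^{-h}$.
If the wanted outcomes are evenly spread, one of them is available as soon as $2^{h^2/2}\eta\geq1$.
The success rate is then about $2^{-\sqrt{2\log_2(1/\eta)}}$.

For an arbitrary target, the wanted outcomes need not be evenly spread, and this is a real obstacle.
For qudits of odd prime dimension $p$, consider the stabilizer states whose Wigner function \cite{Gross} is nonzero at the origin.
They form a fraction $p^{-n}$ of all stabilizer states, and every orthonormal stabilizer basis contains exactly one of them.
Feed-forward gains nothing for this set.
We now show that qubits admit no such set.

\subsection{Feed-forward in place of post-selection}

A \textit{signed Pauli} is an operator $\pm R$, where $R$ is a nonidentity Pauli string.
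For each signed Pauli on $h$ qubits, we fix a Clifford identification of its $+1$ eigenspace with $h-1$ qubits.
A \textit{path} is a sequence $(S_n,\ldots,S_1)$, where $S_h$ is a signed Pauli on $h$ qubits.
Restricting successively to the $+1$ eigenspaces gives its endpoint $s\in\St_n$.

Let $U$ be the law of a path whose entries are independent and uniform.
Each state in $\St_h$ is fixed by $2^h-1$ signed Paulis, and each signed Pauli fixes $|\St_{h-1}|$ states.
Induction on $h$ therefore gives the following property.
\begin{quote}
$(*)$ Under $U$, given $S_n,\ldots,S_{h+1}$, the endpoint is uniform in $\St_h$.
Given also the endpoint, $S_h$ is uniform among the $2^h-1$ signed Paulis that fix it.
\end{quote}

An \textit{adaptive basis} is a complete decision tree that measures, at each node, a nonidentity Pauli string on the remaining qubits.
Its leaves form an orthonormal basis $\mathcal B\subset\St_n$.
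A random adaptive basis has the POVM $\{2^n\omega(s)\ket{s}\!\bra{s}\}$, where
\begin{align}
    \omega(s):=2^{-n}\Pr[s\in\mathcal B]
\end{align}
is its outcome distribution on the maximally mixed state.
These distributions form a polytope $\mathcal W_n$ that contains $u$.

The experimenter chooses which Pauli string is measured, but not its sign.
The first lemma shows that any fixed guess of the signs is correlated with only a very small fraction of stabilizer states.

\begin{lem}[Unpredictability of signs] \label{lem:signs}
Let $c:=1/200$.
There is a constant $h_0$ such that, for $h\geq h_0$ and every Hermitian $A$ on $h$ qubits with $|\tr(AR)|\leq1$ for all Pauli strings $R$,
\begin{align}
    \Pr_{s\sim u}\big[|\bra{s}A\ket{s}|>2^{-ch}\big]\leq2^{-ch^2}.
\end{align}
\end{lem}

\begin{proof}
Generate $s$ by a uniform path $(S_h,\ldots,S_1)$.
Let $A_h:=A$, and let $A_{j-1}$ be the compression of $A_j$ to the $+1$ eigenspace of $S_j$.
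Each Pauli coefficient of $A_{j-1}$ has the form $\pm\tr[A_jR(I+S_j)/2]$ with $R$ commuting with $S_j$.
All these coefficients therefore stay in $[-1,1]$.
Define
\begin{align}
    y_j:=2^{-j}\tr A_j^2=4^{-j}\sum_R[\tr(A_jR)]^2\leq1,
\end{align}
so that $y_0=\bra{s}A\ket{s}^2$.
If $y_j=0$, then $y_{j-1}=0$.
Otherwise, expanding the projector $(I+S_j)/2$ gives
\begin{align}
    \begin{gathered}
    \frac{y_{j-1}}{y_j}=\frac{1+2\alpha+\beta}{2},\\
    \alpha:=\frac{\tr(A_j^2S_j)}{\tr A_j^2},\qquad
    \beta:=\frac{\tr(A_jS_jA_jS_j)}{\tr A_j^2}.
    \end{gathered}
\end{align}
Since $|\alpha|,|\beta|\leq1$, we always have $y_{j-1}\leq2y_j$.

Suppose for a moment that $S_j$ ranges over all $4^j$ Pauli strings.
By Parseval's identity, the mean of $\alpha^2$ is $2^{-j}\tr A_j^4/(\tr A_j^2)^2\leq2^{-j}$.
Moreover, $\beta=\sum_R\pm\pi(R)$, where the sign records whether $R$ commutes with $S_j$ and $\pi(R):=[\tr(A_jR)]^2/(4^jy_j)$ is a probability distribution.
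The mean of $\beta^2$ is thus $\sum_R\pi(R)^2\leq4^{-j}/y_j$.
Omitting the identity, for which $\alpha=\beta=1$, does not increase either mean.
Hence, if $y_j\geq2^{-3j/2}$, then $\E(2\alpha+\beta)^2\leq9\cdot2^{-j/2}$, and Markov's inequality gives
\begin{align} \label{eq:one-step}
    \Pr\big[y_{j-1}>y_j/\sqrt2\,\big|\,A_j\big]\leq2^{6-j/2}.
\end{align}

Let $q:=\lfloor h/4\rfloor\geq12$.
Call a step $j>q$ \textit{bad} if $y_j\geq2^{-3q/2}$ and $y_{j-1}>y_j/\sqrt2$, and let $T$ be the number of bad steps.
By Eq.\,\eqref{eq:one-step} and a union bound over subsets of steps,
\begin{align} \label{eq:bad-steps}
    \Pr[T\geq q/6]\leq2^h\big(2^{6-q/2}\big)^{q/6}=2^{h+q-q^2/12}.
\end{align}
If $y_j\geq2^{-3q/2}$ for all $j>q$, then $y_q\leq2^{T-(h-q-T)/2}\leq2^{3T/2-3q/2}$.
Otherwise, starting from the smallest $j>q$ with $y_j<2^{-3q/2}$, we obtain $y_q\leq2^{1+T-3q/2}$.
In both cases,
\begin{align}
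    y_0\leq2^qy_q\leq2^{1+3T/2-q/2}.
\end{align}
Outside the event in Eq.\,\eqref{eq:bad-steps}, it follows that $|\bra{s}A\ket{s}|\leq2^{1/2-q/8}$.
Since $q^2/12=h^2/192-O(h)$, the claim holds for large $h$.
\end{proof}

We use this bound to aim at an arbitrary set of outcomes.

\begin{lem}[Aiming at a set] \label{lem:aim}
There is a constant $c_0>0$ such that, for every $E\subset\St_n$ with $u(E)=2^{-\theta}$, some $\omega\in\mathcal W_n$ satisfies
\begin{align}
    \omega(E)\geq c_0\,2^{-15\sqrt\theta}.
\end{align}
\end{lem}

\begin{proof}
Let $V$ be the law $U$ conditioned on $s\in E$, so that $V\leq2^\theta U$.
Write $H_h:=(S_n,\ldots,S_{h+1})$ for the history.
Our strategy draws $S$ from $V(S_h=\cdot\,|H_h)$, forgets its sign, and measures the resulting Pauli string.
It acts arbitrarily on histories of zero $V$-probability.
Let $W$ be the law of the observed path on the maximally mixed state, where each sign is uniform, and let $\omega$ be the law of its endpoint.

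Define the bias
\begin{align}
    a_h(S):=\frac{V(S|H_h)-V(-S|H_h)}{V(S|H_h)+V(-S|H_h)}\in[-1,1],
\end{align}
and set it to zero where it is undefined.
On the support of $V$, we have $V/W=\prod_h(1+a_h(S_h))$.
Jensen's inequality then gives
\begin{align} \label{eq:jensen}
    \log_2\omega(E)\geq\log_2\E_V\frac WV\geq-\sum_{h=1}^n\E_V\log_2\big(1+a_h(S_h)\big).
\end{align}
The $h$th term of the sum is at most $1$, and also at most $\E_V[a_h(S_h)]/\ln2$.

Consider the operator $A:=2^{-h}\sum_{R\neq I}a_h(R)R$.
It depends only on $H_h$ and satisfies the hypothesis of Lemma \ref{lem:signs}.
The second statement in $(*)$ holds under $V$ as well, because the conditioning involves only the endpoint.
Since $a_h(-S)=-a_h(S)$,
\begin{align}
    \E_V[a_h(S_h)\,|\,H_h,s]=\frac{2^h}{2^h-1}\bra{s}A\ket{s},
\end{align}
where $s$ is viewed as an $h$-qubit state.
For $h\geq h_0$, the event $|\bra{s}A\ket{s}|>2^{-ch}$ has $U$-probability at most $2^{-ch^2}$, by $(*)$ and Lemma \ref{lem:signs}.
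Using $V\leq2^\theta U$, we conclude that
\begin{align}
    \E_V[a_h(S_h)]\leq2^{1-ch}+2^{\theta-ch^2}.
\end{align}
Let $h_1:=\max\{h_0,\lceil\sqrt{\theta/c}\,\rceil\}$.
For $h>h_1$, we have $\theta-ch^2\leq-c(h-h_1)^2$, so these terms contribute $O(1)$ to the sum in Eq.\,\eqref{eq:jensen}.
The other terms contribute at most $h_1\leq15\sqrt\theta+O(1)$.
\end{proof}

For estimation, we must also control the distribution of the outcomes within the set.
Convex duality provides this control.

\begin{thm}[Feed-forward filter] \label{thm:filter}
Let $0<\eta\leq1$, and let $\nu$ be a probability distribution on $\St_n$ with $\nu(s)\leq u(s)/\eta$ for all $s$.
Put
\begin{align}
    \Lambda(\eta):=C_0\,2^{22\sqrt{\log_2(1/\eta)}},
\end{align}
where $C_0$ is a universal constant.
Then adaptive Pauli measurements implement a POVM that consists of the operators
\begin{align}
    \frac{2^n\nu(s)}{\Lambda(\eta)}\ket{s}\!\bra{s},\qquad s\in\St_n,
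\end{align}
and one rejection outcome.
\end{thm}

\begin{proof}
It suffices to find $\omega\in\mathcal W_n$ with $\omega\geq\nu/\Lambda$ pointwise, since we can then keep the outcome $s$ with probability $\nu(s)/(\Lambda\omega(s))$.
Suppose that there is no such $\omega$.
A hyperplane then separates $\nu/\Lambda$ from the closed convex set $\mathcal W_n-\mathbb R_{\geq0}^{\St_n}$.
Its normal is a nonzero function $\varphi\geq0$.
Since $\E_u\varphi>0$, we can normalize it so that
\begin{align} \label{eq:separation}
    \max_{\omega\in\mathcal W_n}\E_\omega\varphi=1,\qquad \E_\nu\varphi>\Lambda.
\end{align}
Write $t=2^y/c_0$ with $y\geq0$.
Every $\omega\in\mathcal W_n$ has $\omega(\varphi>t)\leq1/t$, so Lemma \ref{lem:aim} forces $u(\varphi>t)\leq2^{-y^2/225}$.
For $y\geq y_0:=22\sqrt{\log_2(1/\eta)}+900$, we have $y^2/225\geq\log_2(1/\eta)+2y$, and hence $\nu(\varphi>t)\leq(c_0t)^{-2}$.
Therefore
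\begin{align}
    \E_\nu\varphi=\int_0^\infty\nu(\varphi>t)\,dt\leq\frac{2^{y_0}+1}{c_0}.
\end{align}
This contradicts Eq.\,\eqref{eq:separation} when $C_0$ is large enough.
\end{proof}

The square root cannot be improved.
A point mass $\nu$ has $\log_2(1/\eta)=n^2/2+O(n)$ and requires $\Lambda\geq2^n$.

\subsection{Estimation protocol and sample complexity}

We construct the filters, analyze each estimator, and then combine the bounds in Theorem \ref{thm:upper}.
For Hermitian $2\times2$ matrices, the singlet $\ket{\Psi_-}$ defines the bilinear form
\begin{align}
    \bb(X,Y):=\bra{\Psi_-}X\otimes Y\ket{\Psi_-}=\frac{\tr X\tr Y-\tr(XY)}{2}.
\end{align}
It satisfies $\bb(X,X)=\det X$ and $2|\bb(X,Y)|\leq\|X\|_2\|Y\|_2$.
For vectors $x,z\in\mathbb C^2$, we have $2\bb(xx^\dagger,zz^\dagger)=|x\wedge z|^2$, where $x\wedge z:=x_0z_1-x_1z_0$.

\paragraph*{Compression to one qubit.}
For $s\in\St_{n+1}$, define $K_s:\mathbb C^D\to\mathbb C^2$ by
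\begin{align}
    K_s\ket{\phi}:=\sqrt{2D}\sum_{a=0,1}\ket{a}\braket{s}{a,\phi},\qquad z_s:=K_s\ket{\psi}.
\end{align}
Below, $\E_s$ is the uniform average over $\St_{n+1}$.
Equation \eqref{eq:fourth} and Minkowski's inequality give, for every matrix $B$ with $D$ rows,
\begin{align} \label{eq:eighth}
    \big(\E_s\|K_sB\|_2^8\big)^{1/4}\leq2\cdot30^{1/4}\|B\|_2^2\leq5\|B\|_2^2.
\end{align}
Since stabilizer states form a 2-design,
\begin{multline}
    \E_s\big[(K_sXK_s^\dagger)_{ab}(K_sYK_s^\dagger)_{a'b'}\big]\\
    =\frac{2D}{2D+1}\big[\delta_{ab}\delta_{a'b'}\tr X\tr Y+\delta_{ab'}\delta_{ba'}\tr(XY)\big].
\end{multline}
Contracting the indices yields
\begin{align}
    2\,\E_s\,\bb(z_sz_s^\dagger,K_s\rho K_s^\dagger)&=\kappa\epsilon_\rho,\quad\kappa:=\frac{4D}{2D+1}\geq1, \label{eq:exact}\\
    \E_s\|K_sXK_s^\dagger\|_2^2&\leq4\|X\|_2^2, \label{eq:contraction}
\end{align}
where $X$ is Hermitian and traceless in the second line.

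\paragraph*{Cells and filters.}
Round each of the four real coordinates of $z_s$ toward zero to a multiple of $\sqrt\epsilon$.
Call $s$ \textit{rare} if the resulting grid point has probability less than $\epsilon^5$ under $u$.
Let $x_s$ be this grid point if $s$ is not rare, and let $x_s:=0$ otherwise.
In either case,
\begin{align} \label{eq:rounding}
    \|x_s\|\leq\|z_s\|,\qquad|x_s\wedge z_s|\leq2\sqrt\epsilon\,\|z_s\|.
\end{align}
By Eq.\,\eqref{eq:eighth}, $\|z_s\|>\epsilon^{-1/4}$ has probability at most $625\epsilon^2$.
At most $81\epsilon^{-3}$ grid points have norm at most $\epsilon^{-1/4}$.
Hence $s$ is rare with probability at most $706\epsilon^2$.

The rounding error $G_s:=z_sz_s^\dagger-x_sx_s^\dagger$ has $\|G_s\|_2=\|z_s\|^2$ for rare $s$, and $\|G_s\|_2\leq4\sqrt\epsilon\,\|z_s\|$ otherwise.
The Cauchy--Schwarz inequality and Eq.\,\eqref{eq:eighth} therefore give
\begin{align} \label{eq:G}
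    \E_s\|G_s\|_2^2=O(\epsilon).
\end{align}

The \textit{cell} with label $x$ is $\{s:x_s=x\}$.
We write $\E_x$ for the average over $x=x_s$ with $s$ uniform, and define
\begin{align}
    \begin{gathered}
    \rho_x:=\E_s[K_s\rho K_s^\dagger\,|\,x_s=x],\qquad\Delta_x:=\rho_x-xx^\dagger,\\
    e_x:=2\bb(xx^\dagger,\rho_x).
    \end{gathered}
\end{align}
Because $\det(xx^\dagger)=0$, bilinearity gives
\begin{align} \label{eq:bell-coherence}
    e_x=\det\rho_x-\det\Delta_x.
\end{align}
This is the Bell--coherence identity of Ref.\,\cite{TF} for an unnormalized qubit.

For $x\neq0$, the uniform distribution $\nu_x$ on the cell satisfies $\nu_x\leq u/\epsilon^5$.
To \textit{filter} a copy, prepare a memory qubit and an ancilla in $(\ket{00}+\ket{11})/\sqrt2$.
Then apply the measurement of Theorem \ref{thm:filter} for $\nu_x$ to the ancilla and the copy.
The outcome $s$ leaves the memory qubit in the unnormalized state $p\,\nu_x(s)K_s\rho K_s^\dagger$, where
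\begin{align}
    p:=\frac{1}{2\Lambda(\epsilon^5)}.
\end{align}
Summed over the accepted outcomes, this state is exactly $p\rho_x$.
In what follows, $M:=\lceil1/(p^2\epsilon)\rceil$.

\paragraph*{Bell estimator.}
Filter two copies with the same label $x$, and measure the two memory qubits in the Bell basis.
The probability that both filters accept and the singlet appears is $p^2\det\rho_x$.
Let $\widehat b$ be the frequency of this event in $M$ trials, divided by $p^2$.
Then
\begin{align} \label{eq:var-b}
    \E[\widehat b\,|\,x]=\det\rho_x,\qquad\Var(\widehat b\,|\,x)\leq\epsilon\det\rho_x.
\end{align}

\paragraph*{Coherence estimator.}
Filter one copy, and record the zero matrix if the filter rejects.
If it accepts, measure a uniformly chosen $R\in\{X,Y,Z\}$ on the memory qubit, and record $(I\pm3R)/(2p)$ according to the outcome.
The record has mean $\rho_x$ and squared norm at most $5/p^2$.

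Average two independent batches of $M$ records and subtract $xx^\dagger$ from each.
This gives matrices $\Delta_x+E_1$ and $\Delta_x+E_2$, where the $E_i$ are independent and centered with $\E\|E_i\|_2^2\leq5\epsilon$.
Set $\widehat q:=\bb(\Delta_x+E_1,\Delta_x+E_2)$.
Its three error terms are uncorrelated, so
\begin{align} \label{eq:var-q}
    \E[\widehat q\,|\,x]=\det\Delta_x,\quad\Var(\widehat q\,|\,x)\leq\frac{10\epsilon\|\Delta_x\|_2^2+25\epsilon^2}{4}.
\end{align}
For the label $x=0$, we have $e_x=0$, and we set $\widehat b=\widehat q=0$ without measuring.

\paragraph*{Rounding correction.}
Define a Hermitian operator $\Xi$ by $\tr(\Xi X):=2\,\E_s\,\bb(G_s,K_sXK_s^\dagger)$.
Equation \eqref{eq:exact} becomes
\begin{align} \label{eq:decomposition}
    \kappa\epsilon_\rho=\E_xe_x+\tr(\Xi\rho).
\end{align}
By Eq.\,\eqref{eq:contraction}, the traceless part $\Xi_0$ of $\Xi$ satisfies
\begin{align}
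    \|\Xi_0\|_2^2=\tr(\Xi\,\Xi_0)\leq2\big(\E_s\|G_s\|_2^2\big)^{1/2}\|\Xi_0\|_2.
\end{align}
Thus $\|\Xi_0\|_2^2=O(\epsilon)$ by Eq.\,\eqref{eq:G}.
Classical shadows of $M$ copies (Theorem \ref{thm:shadows}) give an unbiased estimate $\widehat o$ of $\tr(\Xi\rho)$ with
\begin{align} \label{eq:var-o}
    \Var(\widehat o)=O(\epsilon/M)=O(\epsilon^2).
\end{align}

\paragraph*{Combining the parts.}
One block draws a label $x=x_s$ classically, with $s$ uniform.
It runs the three estimators on separate copies and returns
\begin{align}
    Y:=\frac{\widehat b-\widehat q+\widehat o}{\kappa}.
\end{align}
Filtered BCFE outputs a median of means of independent blocks.

\begin{thm}[Filtered BCFE] \label{thm:upper}
For every $n$ and every $n$-qubit target $\ket{\psi}$,
\begin{align}
    N_2(\psi)=O\bigg(\frac{2^{100\sqrt L}}{r^2\epsilon}\log\frac1\delta\bigg).
\end{align}
The two copies of a round are processed one after the other, and only one qubit is kept from the first.
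\end{thm}

\begin{proof}
Equations \eqref{eq:bell-coherence} and \eqref{eq:decomposition} show that $\E Y=\epsilon_\rho$.
We claim that $\Var(Y)=O(\epsilon_*^2)$.

We first bound the fluctuation between cells.
The number $[2\bb(x_sx_s^\dagger,K_s\rho K_s^\dagger)]^{1/2}$ is the norm of the row vector $x_s\wedge K_s\sqrt\rho$, where the wedge is taken column by column.
Splitting $\sqrt\rho=P\sqrt\rho+Q\sqrt\rho$ and using Eq.\,\eqref{eq:rounding}, we bound this norm by
\begin{align}
    2\sqrt\epsilon\,\|z_s\|+\|z_s\|\,\|K_sQ\sqrt\rho\|_2.
\end{align}
Here $\|Q\sqrt\rho\|_2^2=\epsilon_\rho$.
By Eq.\,\eqref{eq:eighth} and H\"older's inequality, the fourth moment of this expression is at most $(2\sqrt{5\epsilon}+5\sqrt{\epsilon_\rho})^4$.
Jensen's inequality within each cell gives
\begin{align} \label{eq:e-moment}
    \E_xe_x^2\leq10^4\epsilon_*^2.
\end{align}

Next, $\Delta_x$ is the mean of $K_s(\rho-P)K_s^\dagger+G_s$ over the cell, and $\|\rho-P\|_2^2\leq2\epsilon_\rho$.
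Equations \eqref{eq:contraction} and \eqref{eq:G} imply $\E_x\|\Delta_x\|_2^2=O(\epsilon_*)$.
Equations \eqref{eq:bell-coherence} and \eqref{eq:e-moment} then imply $\E_x\det\rho_x=O(\epsilon_*)$.
We insert these two bounds into Eqs.\,\eqref{eq:var-b} and \eqref{eq:var-q}, and add Eqs.\,\eqref{eq:var-o} and \eqref{eq:e-moment}.
The law of total variance proves the claim.

By Theorem \ref{thm:statistics}, $O(r^{-2}\log(1/\delta))$ blocks suffice for Eq.\,\eqref{eq:task}.
Each block uses at most $5M=O(\Lambda(\epsilon^5)^2/\epsilon)$ copies, and $44\sqrt5<100$.
\end{proof}

\subsection{Optimal dependence on $\epsilon$}

We now show that an overhead of this form is unavoidable.
The hard instances are pure states, so the difficulty lies entirely in coherent errors.
We first choose a state far from the zeros of all stabilizer amplitudes, by the maximization argument used for polynomial plank problems \cite{GKP}.
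We then bound adaptive tests by the information that they gain about the direction of the error, as in Ref.\,\cite{ACLST}.

\begin{thm}[Lower bound for $k$ copies] \label{thm:lower}
There is a universal constant $C_1$ with the following property.
If $n\geq2$ and $kn\leq\sqrt L-C_1$, then some $n$-qubit target satisfies
\begin{align}
    N_k(\psi)=\Omega\bigg(\frac{\sqrt D}{r\epsilon}\bigg).
\end{align}
\end{thm}

\begin{proof}
By Theorem \ref{thm:normal-form}, we may assume that a round on $j\leq k$ copies measures an orthonormal basis contained in $\St_{jn}$.
We draw all classical randomness in advance and include it in the transcript.

For $s\in\St_{jn}$, the amplitude $p_s(\phi):=\bra{s}(\ket{\phi}^{\otimes j})$ is a homogeneous polynomial of degree $j$.
Outcomes with $p_s\equiv0$ never occur on pure inputs, and we ignore them.
Let $\mathcal P$ be the product of all the other $p_s$, over all $j\leq k$.
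Its degree satisfies $\mathcal D\leq k^2|\St_{kn}|$.
Let $\phi_0$ maximize $|\mathcal P|$ on the unit sphere.

For a unit vector $v\perp\phi_0$, put $f(t):=\mathcal P(\phi_0+tv)/\mathcal P(\phi_0)$.
On the disk $|t|\leq\mathcal D^{-1/2}$, we have $|f(t)|\leq(1+|t|^2)^{\mathcal D/2}\leq\sqrt e$.
The Schwarz lemma gives $|f(t)-1|\leq(1+\sqrt e)\sqrt{\mathcal D}\,|t|$, so $f$ has no zero with $|t|\leq1/(3\sqrt{\mathcal D})$.
Each factor of $\mathcal P$ therefore obeys
\begin{align} \label{eq:roots}
    \frac{p_s(\phi_0+tv)}{p_s(\phi_0)}=\prod_{i=1}^j(1+\lambda_it),\qquad|\lambda_i|\leq3\sqrt{\mathcal D}.
\end{align}

Choose the target so that $|\braket{\psi}{\phi_0}|^2=1-\epsilon$.
Let $v_1,\ldots,v_m$ be orthonormal vectors orthogonal to both $\psi$ and $\phi_0$, where $m:=D-2$.
For uniformly random signs $\sigma\in\{\pm1\}^m$, define
\begin{align}
    v:=\frac1{\sqrt m}\sum_{i=1}^m\sigma_iv_i,\qquad\phi_v:=\frac{\phi_0+\sqrt\xi\,v}{\sqrt{1+\xi}},
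\end{align}
where $\xi:=4r\epsilon/(1-(1+4r)\epsilon)\leq8r\epsilon\leq\epsilon$.
The infidelities of $\phi_0$ and $\phi_v$ are $\epsilon$ and $(1+4r)\epsilon$.
Since $(1-r)(1+4r)>1+r$, Eq.\,\eqref{eq:task} distinguishes these cases.
Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of the transcript, and let $\overline{\mathbb P}:=\E_v\mathbb P_v$.
Theorem \ref{thm:statistics} requires
\begin{align} \label{eq:kl-needed}
    \KL(\overline{\mathbb P}\Vert\mathbb P_0)\geq\ln2.
\end{align}

Consider one round on $j$ copies.
For $w\perp\phi_0$, let $\Phi(w)$ be the derivative of $(\phi_0+tw)^{\otimes j}$ at $t=0$, so that $\|\Phi(w)\|^2=j\|w\|^2$.
The real-linear function $\ell_s(w):=2\operatorname{Re}[\braket{s}{\Phi(w)}/p_s(\phi_0)]$ satisfies
\begin{align}
    \sum_s|p_s(\phi_0)|^2\ell_s(w)^2\leq4j\|w\|^2,
\end{align}
where the sum runs over the measured basis.
By Eq.\,\eqref{eq:count}, $k^4\mathcal D^2\sqrt D\leq9\cdot2^{(kn)^2+12kn}$, whereas $\xi\leq2^{-(kn+C_1)^2}$.
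The product $k^4\mathcal D^2\sqrt D\,\xi$ is thus as small as we wish when $C_1$ is large.
Expanding Eq.\,\eqref{eq:roots} then gives
\begin{align}
    \frac{|p_s(\phi_v)|^2}{|p_s(\phi_0)|^2}=1+\sqrt\xi\,\ell_s(v)+O(k^2\mathcal D\xi),
\end{align}
and the square of the remainder is at most $\xi/\sqrt m$.

Suppose now that $v$ is drawn from any distribution with mean $\mu$.
Relative entropy is bounded by the $\chi^2$ divergence.
The outcome distribution of the round therefore has relative entropy at most
\begin{align} \label{eq:round}
    8j\xi\|\mu\|^2+2\xi/\sqrt m
\end{align}
with respect to the outcome distribution for $\phi_0$.

Let the protocol use at most $N$ copies.
For fixed $v$, the chain rule and Eq.\,\eqref{eq:round} give $\KL(\mathbb P_v\Vert\mathbb P_0)\leq10N\xi$.
The mutual information between $\sigma$ and the transcript $\mathcal T$ is hence at most $10N\xi$.
By Pinsker's inequality and the independence of the signs, the final posterior mean $\mu_{\rm fin}:=\E[v|\mathcal T]$ satisfies
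\begin{align}
    \E\|\mu_{\rm fin}\|^2\leq\frac2m\sum_{i=1}^mI(\sigma_i;\mathcal T)\leq\frac2mI(\sigma;\mathcal T)\leq\frac{20N\xi}{m}.
\end{align}

Finally, let $\mu_t$ be the posterior mean of $v$ before round $t$, and let $j_t$ be the number of copies in that round.
The past determines $j_t$, and $\mu_t$ is the conditional mean of $\mu_{\rm fin}$ given the past.
Therefore $\E\sum_tj_t\|\mu_t\|^2\leq N\,\E\|\mu_{\rm fin}\|^2$.
We apply the chain rule again, now using Eq.\,\eqref{eq:round} with the posterior distribution, and obtain
\begin{align}
    \KL(\overline{\mathbb P}\Vert\mathbb P_0)\leq\frac{160N^2\xi^2}{m}+\frac{2N\xi}{\sqrt m}.
\end{align}
Comparison with Eq.\,\eqref{eq:kl-needed} gives $N=\Omega(\sqrt m/\xi)$.
\end{proof}

\begin{cor}[Dimension-free sample complexity] \label{cor:main}
Fix $k\geq2$, $r$, and $\delta$.
As $\epsilon\to0$,
\begin{align}
    \Omega\bigg(\frac{2^{\sqrt L/(2k)}}{\epsilon}\bigg)\leq\sup_{n,\psi}N_k(\psi)\leq O\bigg(\frac{2^{100\sqrt L}}{\epsilon}\bigg).
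\end{align}
If $k$ may depend on $\epsilon$, a uniform bound $O(1/\epsilon)$ requires $k=\Omega(\sqrt L)$.
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}.
Both lower bounds follow from Theorem \ref{thm:lower} with $n=\lfloor(\sqrt L-C_1)/k\rfloor$, whose implied constant does not depend on $k$.
\end{proof}

Appending qubits in $\ket0$ to the target and to the hard instances extends the lower bound to every larger $n$.

\section{Application: generic targets without the Bell part} \label{sec:generic}

In the worst case, single-copy protocols need $\Theta(1/\epsilon^2)$ copies \cite{Lee,HKP}.
We now apply feed-forward to a Haar-random target, where the situation is very different.
Such a target is orthogonal to no stabilizer state, but it is nearly orthogonal to many, and we can aim at those.
They are evenly spread, so one round of feed-forward suffices and the overhead can be found up to a constant factor.

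In this section and Appendix \ref{app:moments}, we fix an exceptional probability $0<\gamma<1$, and implied constants may depend on $\gamma$ only.
We write $\ket{\psi}=g/\|g\|$, where $g\in\mathbb C^D$ is a standard complex Gaussian vector, and set
\begin{align}
    w_s:=|\braket{s}{g}|^2.
\end{align}
For orthonormal vectors $s$, the $w_s$ are independent exponential variables of mean $1$.
The protocol may depend on $g$, whose norm is only an auxiliary parameter.

\subsection{Single-copy protocol and sample complexity}

Assume $n\geq15$, and choose
\begin{align}
    \begin{gathered}
    m:=\min\{n,\lceil\sqrt{2L}\,\rceil+14\},\qquad d:=2^m,\\
    \eta:=\max\{\epsilon,2^{7m-m^2/2}\}\leq1.
    \end{gathered}
\end{align}
By Eq.\,\eqref{eq:count}, these parameters satisfy
\begin{align} \label{eq:plenty}
    \eta|\St_m|\geq d^7,\qquad\eta|\St_n|\geq D^7.
\end{align}
Let $\Pi$ be the projector onto a stabilizer code of dimension $d$.
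We write $s\subset\Pi$ when the stabilizer state $s$ lies in this code, and define the weights
\begin{align}
    f_s:=(1+1/\eta)\,e^{-w_s/\eta},\qquad Z_\Pi:=\E_{s\subset\Pi}f_s.
\end{align}
All averages over states and codes are uniform.

One shot proceeds as follows.
Apply a uniformly random Clifford and measure $n-m$ qubits, which projects the copy into a known code $\Pi$.
Draw $s\subset\Pi$ with probability proportional to $f_s$, and measure its remaining $m$ stabilizer generators.
Record $Y:=dZ_\Pi$ if $s$ is found, and $Y:=0$ otherwise.

The law of $\Pi$ has density $(D/d)\tr(\Pi\rho)$ with respect to the uniform law.
It follows that
\begin{align} \label{eq:AB}
    \begin{aligned}
    \E Y&=\tr(A\rho),&A&:=D\,\E_s\big[f_s\ket{s}\!\bra{s}\big],\\
    \E Y^2&=d\tr(B\rho),&B&:=D\,\E_s\big[f_sH_s\ket{s}\!\bra{s}\big],
    \end{aligned}
\end{align}
where $s$ ranges over $\St_n$ and $H_s:=\E_{\Pi\supset s}Z_\Pi$.
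The next lemma, proved in Appendix \ref{app:moments}, says that $A$ is close to a multiple of $Q$.

\begin{lem}[Moment bounds] \label{lem:moments}
Let $a:=\tr(QA)/(D-1)$.
If $n$ exceeds a constant depending on $\gamma$, then with probability at least $1-\gamma$,
\begin{gather}
    \tfrac12\leq a\leq2,\qquad\|QAQ-aQ\|_2=O(1/D),\\
    \bra{\psi}(A+B)\ket{\psi}=O(\eta),\qquad\|A\|+\|B\|=O(1).
\end{gather}
\end{lem}

\begin{thm}[Single-copy estimation] \label{thm:generic-upper}
There is a constant $C_\gamma$ such that the following holds whenever $r\geq C_\gamma2^{-n}$.
With probability at least $1-\gamma$, a Haar-random target satisfies
\begin{align} \label{eq:generic-large}
    N_1(\psi)=O\bigg(\frac{2^{\sqrt{2L}}}{r^2\epsilon}\log\frac1\delta\bigg)
\end{align}
if $n\geq\sqrt{2L}+14$, and otherwise
\begin{align} \label{eq:generic-small}
    N_1(\psi)\leq\frac{2^{-n^2/2+O(n)}}{r^2\epsilon^2}\log\frac1\delta.
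\end{align}
\end{thm}

\begin{proof}
Since $r\leq1/8$, a large $C_\gamma$ makes $n$ large enough for Lemma \ref{lem:moments}.
Assume its conclusions.
Positivity gives $B\leq2PBP+2QBQ$, so $\E Y^2=O(d(\eta+\epsilon_\rho))$.

The operator $\Xi:=A-QAQ$ plays the role of the coherence part.
It satisfies
\begin{align}
    \|\Xi\|_2^2\leq2\|A\ket{\psi}\|^2\leq2\|A\|\bra{\psi}A\ket{\psi}=O(\eta).
\end{align}
A classical shadow of one further copy thus gives an unbiased estimate $\widehat o$ of $\tr(\Xi\rho)$ with variance $O(\eta)$.
The variable $(Y-\widehat o)/a$ has variance $O(d(\eta+\epsilon_\rho))$ and mean
\begin{align}
    \tr(QAQ\rho)/a=\big(1+O(1/D)\big)\epsilon_\rho.
\end{align}
Its bias is at most $r\epsilon_*/2$ when $C_\gamma$ is large.

Since $\eta\geq\epsilon$, a median of means reaches statistical error $r\epsilon_*/2$ with $O(d\eta\,r^{-2}\epsilon^{-2}\log(1/\delta))$ copies.
If $n\geq\sqrt{2L}+14$, then $\eta=\epsilon$ and $d=O(2^{\sqrt{2L}})$.
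Otherwise $d=D$ and $\eta\leq2^{-n^2/2+14n}$.
\end{proof}

\subsection{Optimal dependence on $r$, $\epsilon$ and $\delta$}

More rounds of feed-forward cannot improve this protocol.
The number of adaptive bases is doubly exponential in $n$, but the upper levels of a tree contribute few choices per leaf.

\begin{thm}[Single-copy optimality] \label{thm:generic-lower}
Let $n$ exceed a constant depending on $\gamma$.
With probability at least $1-\gamma$, a Haar-random target satisfies
\begin{align}
    N_1(\psi)=\Omega\bigg(\frac{2^{\sqrt{2L}}}{r^2\epsilon}\log\frac1\delta\bigg)
\end{align}
if $n\geq\sqrt{2L}$, and in all cases
\begin{align}
    N_1(\psi)\geq\frac{2^{-n^2/2-O(n)}}{r^2\epsilon^2}\log\frac1\delta.
\end{align}
\end{thm}

\begin{proof}
For $h\geq0$, define the thresholds
\begin{align}
    \eta_h:=\frac{\gamma}{4e\cdot4^{h+2}|\St_h|}=2^{-h^2/2-O(h+1)}.
\end{align}
We claim that, with probability at least $1-\gamma/3$, every adaptive basis has fewer than $2^{n-h}$ leaves with $w_s\leq\eta_h$, for every $0\leq h\leq n$.

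Fix $h$ and put $J:=2^{n-h}$.
A tree has $2^{n-j}$ nodes with $j$ remaining qubits, and each offers fewer than $4^j$ choices.
Its first $n-h$ levels can therefore be chosen in at most
\begin{align}
    \prod_{j>h}4^{j2^{n-j}}\leq4^{(h+2)J}
\end{align}
ways.
These levels define $J$ codes, which contain $J|\St_h|$ stabilizer states in total.
There are at most $(e|\St_h|)^J$ orthonormal sets of $J$ such states.
Each set has $w_s\leq\eta_h$ throughout with probability at most $\eta_h^J$.
The union bound gives $(\gamma/4)^J$, and summing over $h$ proves the claim.
For large $n$, we may also assume $\|g\|^2\leq2D$.

For an adaptive basis $\mathcal B$, let
\begin{align}
    \mathcal I(\mathcal B):=\frac1D\sum_{s\in\mathcal B}\frac{1}{w_s+\epsilon}.
\end{align}
The case $h=n$ of the claim gives $\mathcal I\leq1/\eta_n=2^{n^2/2+O(n)}$.
Now suppose $n\geq\sqrt{2L}$, and let $h_*$ be the largest $h$ with $\eta_h\geq\epsilon$.
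Then $\sqrt{2L}-O(1)\leq h_*\leq n$.
Sorting the leaves by the thresholds and using $\eta_{h+1}\leq\eta_h/4$, we find
\begin{align} \label{eq:fisher}
    \mathcal I\leq\sum_{h=0}^{h_*}\frac{2^{1-h}}{\eta_h}+\frac{2^{-h_*}}{\epsilon}\leq\frac{5\cdot2^{-h_*}}{\epsilon}=O\bigg(\frac{2^{-\sqrt{2L}}}{\epsilon}\bigg).
\end{align}
If no such $h_*$ exists, then $L=O(1)$, and the same estimate follows from $\mathcal I\leq1/\epsilon$.

Consider the depolarized states $\rho_i:=(1-\theta_i)P+\theta_iI/D$, with $\theta_0:=\epsilon/(1-1/D)\leq1/2$ and $\theta_1:=(1+4r)\theta_0$.
Their infidelities are $\epsilon$ and $(1+4r)\epsilon$.
The numbers $W_s:=D|\braket{s}{\psi}|^2$ satisfy $W_s\geq w_s/2$ and have mean $1$ over any basis.
The $\chi^2$ divergence between the two outcome distributions in $\mathcal B$ is
\begin{align}
    \frac{(\theta_1-\theta_0)^2}{D}\sum_{s\in\mathcal B}\frac{(1-W_s)^2}{(1-\theta_0)W_s+\theta_0}\leq64r^2\epsilon^2\big(4\mathcal I(\mathcal B)+2\big),
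\end{align}
where we used $(1-W_s)^2\leq1+W_s^2$.
By Theorem \ref{thm:normal-form} and the chain rule, each copy adds at most the maximum of this quantity to the relative entropy of the transcripts.
Theorem \ref{thm:statistics} requires a total of at least $\ln(1/(4\delta))\geq\frac13\ln(1/\delta)$.
Both bounds on $\mathcal I$ are $\Omega(1)$, so they absorb the additive constant and give the two claims.
\end{proof}

\section{Conclusion and discussion} \label{sec:conclusion}

We have shown that two-copy Clifford circuits estimate the infidelity to any pure state with $\epsilon^{-1}\exp[\Theta(\sqrt{\log(1/\epsilon)})]$ copies in the worst case over all dimensions.
The quadratic advantage of BCFE thus survives at every system size, up to a factor that is smaller than any power of $1/\epsilon$ and larger than any power of $\log(1/\epsilon)$.
No fixed number of jointly measured copies removes this factor.
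For generic targets on enough qubits, an overhead of the same form is attained with single copies, and there we have determined it up to a constant.

These results concern asymptotic copy complexity with ideal Clifford operations.
The constants in Theorem \ref{thm:upper} are far too large for present experiments.
Its filters are obtained by duality, and we know no efficient way to compute them.
The single-copy protocol is explicit, but it needs the overlaps of the target with stabilizer states.
Efficient filters for structured families of resource states would be the first step toward practical use.

Several quantitative questions also remain.
For two copies, the coefficient of $\sqrt L$ in the exponent is only known to lie between $1/4$ and $100$, and we do not know its true dependence on $k$.
It is open whether a dimension-free bound $\epsilon^{-1-o(1)}$ is possible with two copies and no feed-forward inside a round.
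Finally, Theorem \ref{thm:filter} fails in odd prime dimension because of the nonnegative Wigner function.
It would be interesting to know whether two-copy benchmarking is itself harder for such qudits.

\appendix

\section{Technical facts} \label{app:facts}

This appendix lists the known results on which the proofs rely.

\begin{thm}[Stabilizer states \cite{AG,KG,ZKGG}]
The Clifford group acts transitively on $\St_h$, and $|\St_h|=2^h\prod_{j=1}^h(2^j+1)$.
In particular,
\begin{align} \label{eq:count}
    2^{h(h+3)/2}\leq|\St_h|\leq3\cdot2^{h(h+3)/2}.
\end{align}
If two stabilizer states are not orthogonal, their squared overlap is $2^{-j}$, where $h-j$ is the rank of their common stabilizer group.
The set $\St_h$ is a projective 3-design.
With $q:=2^h$ and $\Pi_{\rm sym}$ the projector onto the symmetric subspace, its fourth moment is
\begin{align}
    \E_s(\ket{s}\!\bra{s})^{\otimes4}=\frac{24\,\Pi_{\rm sym}\big(I+\frac1{4q}\sum_RR^{\otimes4}\big)}{q(q+1)(q+2)(q+4)},
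\end{align}
where $R$ runs over all Pauli strings.
\end{thm}

Every unit vector $v$ has $\sum_R\bra{v}R\ket{v}^4\leq q$, so the last formula implies
\begin{align} \label{eq:fourth}
    \E_s|\braket{s}{v}|^8\leq30/q^4.
\end{align}

\begin{thm}[Classical shadows \cite{HKP}] \label{thm:shadows}
For a Hermitian operator $X$, a uniformly random Clifford measurement of one copy of $\rho$ yields an unbiased estimate of $\tr(X\rho)$.
Its variance is at most $3\|X_0\|_2^2$, where $X_0$ is the traceless part of $X$.
\end{thm}

\begin{thm}[Normal form \cite{BSS,YJS}] \label{thm:normal-form}
Consider an adaptive circuit of Clifford gates and Pauli measurements, acting on an arbitrary $h$-qubit input and stabilizer ancillas.
Its measurement record can be sampled by adaptively measuring at most $h$ independent commuting Pauli operators on the input alone, together with classical randomness and processing that do not depend on the input.
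\end{thm}

Completing the sequence to $h$ measurements gives a random adaptive basis.

\begin{thm}[Median of means and two-point testing] \label{thm:statistics}
Let $Y$ be a real random variable.
A median of means of $O(\lceil\Var(Y)/t^2\rceil\log(1/\delta))$ independent samples lies within $t$ of $\E Y$ with probability at least $1-\delta$.
If a test distinguishes two distributions with error at most $\delta$ under each, then their relative entropy, in either order, is at least $\ln(1/(4\delta))$.
\end{thm}

The first statement follows from Chebyshev's and Hoeffding's inequalities.
The second is the Bretagnolle--Huber inequality; see Appendix A of Ref.\,\cite{TF}.

\section{Moment bounds for the single-copy protocol} \label{app:moments}

We prove Lemma \ref{lem:moments}.
The symbol $\E_g$ denotes the average over $g$.
We apply Markov's inequality a bounded number of times, each time with a failure probability that is a small multiple of $\gamma$.
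For large $n$, we may also assume $\|g\|^2\geq D/2$.

\paragraph{Gaussian integrals.}
Put $\lambda:=1/(1+\eta)$.
For unit vectors $s_1,\ldots,s_j$, Gaussian integration gives
\begin{align} \label{eq:determinant}
    \E_g\prod_{i=1}^jf_{s_i}=\frac1{\det\Gamma},
\end{align}
where $\Gamma$ has diagonal entries $1$ and off-diagonal entries $\lambda\braket{s_i}{s_{i'}}$.
Its eigenvalues are at least $1-\lambda\geq\eta/2$.
With $t:=|\braket{s}{s'}|^2$ and $z:=\braket{s}{g}$, we also have
\begin{align} \label{eq:gaussian}
    \E_g[f_sw_s]\leq\eta,\qquad\E_g[f_{s'}|z]\leq\frac1{1-\lambda t}.
\end{align}
The second bound holds because $\braket{s'}{g}$ is Gaussian with variance $1-t$ given $z$.
We use below that distinct stabilizer states have $t\leq1/2$.

\paragraph{The operator $A$.}
Let $\overline A$ be defined as $A$, but with $s$ Haar distributed.
Unitary symmetry makes $Q\overline AQ$ a multiple of $Q$.
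By Eq.\,\eqref{eq:determinant},
\begin{align}
    \E_g\|A-\overline A\|_2^2=D^2\,(\E_{\rm stab}-\E_{\rm Haar})\bigg[\frac{t}{1-\lambda^2t}\bigg],
\end{align}
where the two averages are over independent pairs of stabilizer states and of Haar-random states.
The terms of order $t$, $t^2$, and $t^3$ cancel by the 3-design property.
By Eqs.\,\eqref{eq:fourth} and \eqref{eq:plenty}, the rest is at most
\begin{align}
    D^2\bigg(2\,\E_{\rm stab}t^4+\frac{2}{\eta|\St_n|}\bigg)\leq\frac{62}{D^2}.
\end{align}
Since $aQ$ is the multiple of $Q$ nearest to $QAQ$, we obtain $\|QAQ-aQ\|_2=O(1/D)$.

Similarly, $\tr A/D$ has mean $1$ and variance at most $2/D+2/(\eta|\St_n|)=O(1/D)$.
Equation \eqref{eq:gaussian} gives $\E_g\bra{g}A\ket{g}\leq D\eta$, and hence $\bra{\psi}A\ket{\psi}=O(\eta)$.
For large $n$, these facts imply $1/2\leq a\leq2$.
The inequality $A\leq2PAP+2QAQ$ then gives $\|A\|=O(1)$.

\paragraph{A third moment inside one code.}
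We claim that, for $s\subset\Pi$,
\begin{align} \label{eq:third}
    \E_g[f_s(Z_\Pi-1)^2]=O(1/d).
\end{align}
Since $\E_gf_s=1$ and $\E_g[f_sZ_\Pi]\geq1$, it suffices to show that $\E_g[f_sZ_\Pi^2]\leq1+O(1/d)$.
By Eq.\,\eqref{eq:determinant} and transitivity, this moment is the mean of $1/\det\Gamma$ over three independent uniform states of $\St_m$.

Call a pair \textit{close} if its squared overlap exceeds $1/16$.
A state close to a given one is obtained from it by at most three Pauli projections.
A pair is therefore close with probability $\pi\leq15d^6/|\St_m|\leq15\eta/d$.
There are three cases.

If no pair is close, let $\tau\leq3/16$ be the sum of the three squared overlaps.
Expanding the determinant gives $\det\Gamma\geq1-5\tau/4$, so $1/\det\Gamma\leq1+2\tau$.
This case contributes at most $1+6/d$.

Exactly one pair is close with probability at most $3\pi$.
Interlacing with the submatrix of a pair that is not close shows that two eigenvalues of $\Gamma$ are at least $3/4$.
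Thus $1/\det\Gamma\leq4/\eta$, and the contribution is $O(1/d)$.

Two or more pairs are close with probability at most $3\pi^2$, and always $1/\det\Gamma\leq4/\eta^2$.
This contribution is $O(1/d^2)$, which proves Eq.\,\eqref{eq:third}.

\paragraph{The operator $B$.}
Fix $s$ and condition on $z=\braket{s}{g}$.
Equations \eqref{eq:gaussian} and \eqref{eq:plenty} give
\begin{align}
    \overline H_s:=\E_g[H_s|z]\leq1+\frac2d+\frac{2}{\eta|\St_m|}\leq2.
\end{align}
It follows that $\E_g\bra{g}B\ket{g}\leq2D\eta$, and hence $\bra{\psi}B\ket{\psi}=O(\eta)$.
Moreover, $H_s\leq3+(H_s-\overline H_s)^2$, so
\begin{align} \label{eq:B-norm}
    \|B\|\leq3\|A\|+D\,\E_s\big[f_s(H_s-\overline H_s)^2\big].
\end{align}

To bound the last term, we use a Gaussian form of the variance drop argument of Ref.\,\cite{ABBN}.
Given $z$, the variable $Z_\Pi$ depends only on $\Pi'g$, where $\Pi':=\Pi-\ket{s}\!\bra{s}$.
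For $s=\ket{0^n}$, the codes containing $s$ are the spans of the $m$-dimensional subspaces of $\mathbb F_2^n$.
By transitivity, for every $s$,
\begin{align}
    \E_{\Pi\supset s}\Pi'=\frac{d-1}{D-1}(I-\ket{s}\!\bra{s})\leq\frac dD\,I.
\end{align}
Regard $s^\perp$ as a real Gaussian space, and let $\mathsf E_\Pi$ be the conditional expectation given $\Pi'g$.
On the Hermite polynomials of degree $j\geq1$, it acts as $\Pi'^{\otimes j}\leq\Pi'\otimes I^{\otimes(j-1)}$.
Hence $\E_{\Pi\supset s}\mathsf E_\Pi\leq d/D$ on centered functions.

Put $F_\Pi:=Z_\Pi-\E_g[Z_\Pi|z]$ and $F:=\E_{\Pi\supset s}F_\Pi=H_s-\overline H_s$.
In the inner product of square-integrable functions given $z$,
\begin{align}
    \|F\|^2=\E_{\Pi\supset s}\langle\mathsf E_\Pi F,F_\Pi\rangle\leq\sqrt{\frac dD}\,\|F\|\,\big(\E_{\Pi\supset s}\|F_\Pi\|^2\big)^{1/2}.
\end{align}
Thus $\|F\|^2\leq(d/D)\,\E_{\Pi\supset s}\E_g[(Z_\Pi-1)^2|z]$.
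We multiply by $Df_s$, which depends only on $z$, and average.
By Eq.\,\eqref{eq:third}, the last term of Eq.\,\eqref{eq:B-norm} has expectation $O(1)$.
Markov's inequality gives $\|B\|=O(1)$ and completes the proof of Lemma \ref{lem:moments}.

\end{document}
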